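# Hierarchical Clustering from a Pooling Axiom

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rules that assign a cluster tree to a population or to a sample, under the requirement that pooling two populations should not create a cut that is present in neither. For continuous densities, this requirement, Euclidean invariance, and a condition on the support force Hartigan's cluster tree, although no axiom compares the values of the density at two points. For finite data sets, we determine all the rules that satisfy the corresponding axioms: they are the kernel cluster trees, single linkage, and their concatenations across scales. Exactly one of them is scale invariant and Hartigan consistent in a given dimension $d\ge2$. It is the level set tree of $\sum_i|x-X_i|^{-d}$, which has no tuning parameter.

## 1 Introduction

A statistical theory of hierarchical clustering has to say what the cluster tree of a population is, and how a tree should be built from a sample. The accepted answer to the first question is that of Hartigan [14]: the clusters are the connected components of the upper level sets of the density. Arias-Castro and Coda [3] recently recovered this definition from three axioms. One of them, however, asks that a cluster have higher density than its surroundings, which is close to the definition itself. It remains to explain why clusters should be determined by density levels at all.

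On the second question, the classical axiomatic characterizations lead to single linkage [6, 16]. But single linkage does not estimate Hartigan's tree consistently in dimension two or higher [15]. The standard consistent methods involve a bandwidth or a number of neighbors that must be matched to the sample size, and were not derived from axioms.

We address both questions with one principle. Say that a tree cuts a connected set $S$ at a point $x\in S$ if some cluster contains $x$ but not all of $S$. We ask that, if neither of two populations has such a cut, then their union should not have it either. Working with trees that satisfy a continuity condition, we obtain three results.

1. For densities, Hartigan's tree is the only rule that satisfies this pooling axiom, is invariant under isometries, and whose clusters cover exactly the populated region (Theorem 3.1).
2. For finite data sets, the analogous axioms hold exactly for kernel cluster trees, single linkage, and rules that switch between the two at fixed scales (Theorem 4.2). Kernels are not assumed; they come out of the axioms.
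3. If we also ask for scale invariance and for Hartigan consistency in dimension $d\ge 2$, exactly one rule remains (Theorem 5.2).

Thus the same principle selects both the population tree and a consistent estimator of it.

### 1.1 Related Work

At the population level, the closest works are [3] and that of Thomann, Steinwart and Schmid [21]. In the latter, one chooses base measures whose clusters are prescribed, and extends the clustering by additivity and continuity. We prescribe the tree of no particular population. For finite data, much of the literature responds to Kleinberg's impossibility theorem [17]. Recently, Kuroda et al. [18] showed that hierarchical versions of Kleinberg's axioms have uncountably many solutions. These works take dissimilarities as input, while our trees live on the ambient Euclidean space, as Hartigan's does.

The pooling axiom is modeled on the reinforcement axiom of social choice [23] and on the combination axiom of Gilboa and Schmeidler [12], who used it to axiomatize kernel methods; see also [4]. Gilboa and Schmeidler start from a complete ranking of alternatives, and add a diversity condition and an Archimedean axiom that excludes nearest-neighbor rules. A tree does not rank points on different branches, and we make neither additional assumption. Our main task is to construct a numerical mean of distances from the trees alone. Once this is done, we rely on Aczél's theorem on means [1] and on a special case of a theorem of Fodor and Marichal [11].

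The function $\sum_i|x-X_i|^{-d}$ is, up to normalization, the Hilbert kernel density estimate of Devroye and Krzyżak [9], who proved its pointwise consistency; see [8, 19] for regression. It is infinite at every data point, so the uniform approximation arguments used for cluster trees [7, 10, 22] do not apply. To our knowledge, the consistency of its tree is new.

### 1.2 Content

Section 2 introduces the basic notions. Section 3 states the axioms for densities and characterizes Hartigan's tree. Section 4 classifies the rules for finite data sets, and Section 5 identifies the consistent one. Section 6 is a discussion. Appendix A contains the facts we need about means, and Appendix B the inconsistency proofs.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B(x,t)$ for the open ball, and $[x,y]$ for the line segment. Inequalities between vectors, strict or not, are meant in every coordinate.

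**Definition 2.1 (Continuous cluster tree).** For a continuous function $u$ on $\mathbb R^d$, let $\mathcal H(u)$ consist of the root $\mathbb R^d$ and the connected components of the sets $\{u>\lambda\}$, $\lambda\in\mathbb R$. A collection of this form is a *continuous cluster tree*. Its members are *clusters*, and $u$ is a *profile* of the tree.

We allow $u$ to take the value $+\infty$, since $\mathcal H(u)=\mathcal H(\arctan u)$.

All trees in this paper are continuous. This is a regularity condition on each tree separately. The profile is not unique, is not part of the output of a rule, and is not assumed to bear any relation to the density.

The *Hartigan tree* of a density $f$ is $\mathcal H(f)$. We use strict level sets so that clusters are open.

**Definition 2.2 (Attachment).** Let $S$ be connected and $x\in S$. We say that $x$ is *attached* to $S$ in a tree, and write $x\trianglelefteq S$, if every cluster that contains $x$ contains $S$.

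**Lemma 2.3.** *In $\mathcal H(u)$, we have $x\trianglelefteq S$ if and only if $x$ minimizes $u$ over $S$. Two continuous cluster trees with the same attachments are equal.*

*Proof.* If $x$ minimizes $u$ over $S$ and $u(x)>\lambda$, then $S$ is a connected subset of $\{u>\lambda\}$, so it lies in the component of $x$. If instead $u(y)<u(x)$ for some $y\in S$, the component of $x$ in $\{u>u(y)\}$ misses $y$.

For the second statement, we show that a nonempty connected open set $C\ne\mathbb R^d$ is a cluster if and only if the points attached to $\overline C$ are exactly those of $\partial C$. If $C$ is a component of $\{u>\lambda\}$, then $u=\lambda$ on $\partial C$, which gives one direction. Conversely, suppose $u$ attains its minimum $\lambda$ over $\overline C$ exactly on $\partial C$. Then $C=\overline C\cap\{u>\lambda\}$ is open and closed in $\{u>\lambda\}$, and so is a component. ∎

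## 3 Axioms

### 3.1 Axioms for Densities

Fix $d\ge1$, and let $\mathcal F$ be the class of continuous probability densities on $\mathbb R^d$ that vanish at infinity. A *rule* assigns a continuous cluster tree $T(f)$ to each $f\in\mathcal F$. We write $\trianglelefteq_f$ for attachment in $T(f)$, and $u_f$ for a real-valued profile. To avoid normalizing constants, we set $T(cf)=T(f)$ for $c>0$. Mixtures then become sums.

#### 3.1.1 Axiom 1: Pooling does not create cuts

$$x\trianglelefteq_f S\ \text{ and }\ x\trianglelefteq_g S\quad\Longrightarrow\quad x\trianglelefteq_{f+g}S.\tag{A1}$$

Suppose two sites analyze their populations separately, and both find that no cluster takes in $x$ without taking in all of $S$. The axiom asks that this finding survive when the populations are merged. It says nothing when the sites disagree.

#### 3.1.2 Axiom 2: Clusters do not depend on the coordinate system

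$$T(f\circ\sigma^{-1})=\sigma T(f)\quad\text{for every isometry $\sigma$ of $\mathbb R^d$.}\tag{A2}$$

#### 3.1.3 Axiom 3: Clusters cover the population and nothing else

$$\text{The union of the clusters of $T(f)$ other than the root is $\{f>0\}$.}\tag{A3}$$

This axiom only distinguishes populated space from empty space.

### 3.2 Characterization of Hartigan's Cluster Tree

**Theorem 3.1.** *A rule satisfies (A1), (A2) and (A3) if and only if $T(f)=\mathcal H(f)$ for all $f\in\mathcal F$.*

Hartigan's rule clearly satisfies (A2) and (A3). It satisfies (A1) because a common minimizer of $f$ and $g$ minimizes $f+g$. For the rest of the section, $T$ is any rule satisfying the axioms. We show that $T(f)$ and $\mathcal H(f)$ have the same attachments, which proves the theorem by Lemma 2.3.

**Lemma 3.2.** *If $x\trianglelefteq_fS$, $f\le g$ and $f(x)=g(x)$, then $x\trianglelefteq_gS$.*

*Proof.* Assume $g\ne f$. By (A3), the only cluster of $T(g-f)$ that contains $x$ is the root. Hence $x\trianglelefteq_{g-f}S$, and (A1) applies. ∎

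**Proposition 3.3.** *If $x$ minimizes $f$ over a connected set $S$, then $x\trianglelefteq_fS$.*

*Proof.* We first show that, if $g$ is a positive constant on a segment $[p,q]$, then $u_g(p)=u_g(q)$. Suppose that $u_g(q)<u_g(p)$. Shortening the segment, we may assume that $q$ is the only minimizer of $u_g$ on it. Let $\sigma(z)=p+q-z$ and $\psi=\min(g,g\circ\sigma)$, and let $m$ minimize $u_\psi$ on $[p,q]$. By (A2), both $m$ and $\sigma(m)$ are attached to $[p,q]$ in $T(\psi)$. By Lemma 3.2, both are attached to it in $T(g)$. Thus $m=\sigma(m)=q$, which is impossible since $\sigma(q)=p$.

It follows that $u_g$ is constant on the closure of any connected open set where $g$ is a positive constant. Applying this to $\min(g,\mu)$ and using Lemma 3.2, we obtain, for any $g$,

$$p\trianglelefteq_g\overline C\quad\text{whenever $\mu>0$, $C$ is a component of $\{g>\mu\}$, and $p\in\partial C$.}\tag{3.1}$$

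Now let $\lambda=f(x)$. If $\lambda=0$, the claim follows from (A3). Otherwise $S$ is bounded, and we may assume it is closed. Define
$$g=\min(f,\lambda)\,\big(1-\operatorname{dist}(\cdot,S)\big)_+ ,$$
so that $g\le f$, $g=\lambda$ on $S$, and $g<\lambda$ elsewhere.

Take $p\in\partial S$ and points $p_k\notin S$ converging to $p$. The component of $\{g>g(p_k)\}$ containing $S$ has a boundary point $p_k'\in[p,p_k]$. By (3.1), $u_g(p_k')\le\min_Su_g$ for large $k$, and in the limit $u_g(p)=\min_Su_g$. Moreover, $u_g$ is constant on the closure of each component of the interior of $S$, and this closure meets $\partial S$. Hence $u_g$ is constant on $S$. Thus $x\trianglelefteq_gS$, and Lemma 3.2 gives $x\trianglelefteq_fS$. ∎

It remains to rule out any other attachment. We show that a single extra attachment can be amplified until a populated point is attached to empty space.

**Proposition 3.4.** *If $x\trianglelefteq_fS$, then $x$ minimizes $f$ over $S$.*

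*Proof.* Suppose not, and scale $f$ so that $f(x)=1$. We may assume that $S$ is closed. We may also assume it is compact. Indeed, if $S$ is unbounded, the component of $x$ in $S\cap\overline{B(x,R)}$ reaches the boundary sphere by the boundary bumping theorem [20, Ch 5], and $f<1$ on that sphere for large $R$.

By (A3), $f>0$ on $S$. Let $y$ minimize $f$ over $S$, and set $\kappa=1/f(y)>1$. Take any compact connected $S'\supseteq S$, and any continuous, compactly supported $\phi$ with $0\le\phi\le1$ and $\phi=1$ on $S'$. We claim that

$$x\trianglelefteq_{h_m}S'\quad\text{for all $m\ge0$, where } h_m=\max(\kappa^mf,\phi).\tag{3.2}$$

For $m=0$ this is Proposition 3.3. Assume it holds for $m$, and let
$$h=\max\big(h_m,\ \min(\kappa^{m+1}f,\kappa^m)\big),$$
so that $h_m\le h\le h_{m+1}$.

- Since $h(x)=\kappa^m=h_m(x)$, Lemma 3.2 gives $x\trianglelefteq_hS'$.
- Since $h\ge\kappa^m=h(y)$ on $S$, Proposition 3.3 gives $u_h(y)\le u_h(x)$. Hence $y\trianglelefteq_hS'$.
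- Since $h_{m+1}(y)=h(y)$, Lemma 3.2 gives $y\trianglelefteq_{h_{m+1}}S'$.
- Since $h_{m+1}\ge\kappa^{m+1}f$ with equality at $x$, Lemma 3.2 gives $x\trianglelefteq_{h_{m+1}}S$.

As $y\in S$, the last two statements prove (3.2) for $m+1$. After rescaling, (3.2) says that $x$ is attached to $S'$ in the tree of $\max(f,\kappa^{-m}\phi)$.

If $f>0$ everywhere, this function equals $f$ for large $m$. Then $x$ is attached to every large closed ball in $T(f)$, so it lies in no cluster but the root. This contradicts (A3).

Otherwise, take $z$ with $f(z)=0$, and points $z_k\in[x,z]\setminus\{z\}$ converging to $z$. Apply (3.2) to $S_k=S\cup[x,z_k]$, with functions $\phi_k$ that vanish at $z$ and are supported in a common ball. Choose $m_k$ with $\kappa^{-m_k}\le2^{-k}$, and let
$$g=\max\Big(f,\ \sum_{k\ge1}\kappa^{-m_k}\phi_k\Big).$$
Then $g(x)=1$, so $x\trianglelefteq_gS_k$ for all $k$ by Lemma 3.2. By continuity of $u_g$, we get $x\trianglelefteq_g[x,z]$. Since $g(x)>0=g(z)$, this contradicts (A3). ∎

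*Remark 3.5.* No axiom can be dropped. Let $\varphi$ be the standard Gaussian density, and let $w$ be positive, bounded, continuous and nonconstant. The rule $\mathcal H(f\cdot(f*\varphi))$ fails only (A1), the rule $\mathcal H(wf)$ fails only (A2), and the rule $\mathcal H(f*\varphi)$ fails only (A3).

## 4 Extension to Finite Data Sets

### 4.1 Axioms for Data Sets

A *data set* is a finite nonempty multiset $X=\{a_1,\dots,a_n\}$ in some $\mathbb R^d$. A rule now assigns to every data set, in every dimension, a continuous cluster tree $T(X)$ on its ambient space. We write $X+Y$ for the union with multiplicities, $u_X$ for a real-valued profile of $T(X)$, and
$$r_X(x)=(|x-a_1|,\dots,|x-a_n|).$$

The axioms are as follows.

**(B1) Pooling.** If $x\trianglelefteq_XS$ and $x\trianglelefteq_YS$, then $x\trianglelefteq_{X+Y}S$.

**(B2) Invariance.** For every isometric embedding $\sigma:\mathbb R^d\to\mathbb R^{d'}$, we have $x\trianglelefteq_XS$ if and only if $\sigma x\trianglelefteq_{\sigma X}\sigma S$.

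**(B3) Proximity.** If $r_X(y)\le r_X(x)$ and $\min r_X(y)<\min r_X(x)$, then some cluster contains $y$ and not $x$.

For $d'=d$, (B2) is the analog of (A2), by Lemma 2.3. For $d'>d$, it says that appending constant features to the data changes nothing.

A finite set cannot be a union of open clusters, so (B3) takes the place of (A3). It applies only when $y$ is at least as close as $x$ to every observation, and strictly closer to the data set.

### 4.2 Classification

**Definition 4.1 (Layered mean).** Take a relatively open subset of $[0,\infty)$, and call its connected components *bands*. For each band $J$, with endpoints $a<b\le\infty$, take a continuous, strictly decreasing *kernel* $K_J:J\to\mathbb R$ such that:

- if $a\notin J$, then $K_J(t)\to\infty$ as $t\downarrow a$;
- if $b<\infty$, then $K_J(t)\to0$ as $t\uparrow b$, in which case we set $K_J=0$ on $[b,\infty)$.

The corresponding *layered mean* of $r\in[0,\infty)^n$ is
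$$M(r)=\begin{cases}K_J^{-1}\Big(\frac1n\sum_{i=1}^nK_J(r_i)\Big)&\text{if $\min r$ lies in the band $J$,}\\[4pt] \min r&\text{if $\min r$ lies in no band.}\end{cases}$$

**Theorem 4.2.** *A rule satisfies (B1), (B2) and (B3) if and only if there is a layered mean $M$ such that $T(X)=\mathcal H(-M\circ r_X)$ for every data set $X$. The function $M$ is determined by the rule.*

**Example 4.3.**

- With no band, the clusters are the components of $\bigcup_iB(a_i,t)$, $t>0$. This is single linkage.
- With the single band $[0,\infty)$, we get the tree of the kernel estimate $\sum_iK(|x-a_i|)$.
- With the single band $[0,h)$, we get the tree of a compactly supported kernel estimate, and the components of its support are then merged by single linkage. This way of completing a forest is suggested informally in [3, Sec 4.2].

The 'if' part of the theorem is verified in Lemma A.1. We turn to the converse.

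### 4.3 From Trees to Means

Let $T$ satisfy (B1), (B2) and (B3).

**Lemma 4.4.** *If $r_X(y)\le r_X(x)$, then $x\trianglelefteq_X[x,y]$, so that $u_X(x)\le u_X(y)$. The inequality is strict if $\min r_X(y)<\min r_X(x)$. In particular, for fixed $X$, $u_X(x)$ depends only on $r_X(x)$.*

*Proof.* First let $X=\{a\}$. By (B2) we may assume $d\ge2$. On any sphere centered at $a$, some point is attached to the sphere, and then all points are, by (B2). Hence $u_X(x)=\psi(|x-a|)$ for some function $\psi$. By (B3) applied along a ray, no $s<t$ minimizes $\psi$ over $[s,t]$. Thus $t$ is the only minimizer over $[0,t]$, and $\psi$ is strictly decreasing. Convexity of the distance now gives $x\trianglelefteq_{\{a\}}[x,y]$.

The case of general $X$ follows from (B1). Finally, if $u_X(x)=u_X(y)$, then $y\trianglelefteq_X[x,y]$, which (B3) forbids when $\min r_X(y)<\min r_X(x)$. ∎

Define $\operatorname{sgn}_X(x,y)=\operatorname{sign}(u_X(y)-u_X(x))$. In general this depends on the profile. Call $z$ a *pivot* for $(X,x,y)$ if $r_X(z)<r_X(x)$ and $r_X(z)<r_X(y)$. In that case, by Lemma 4.4,

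$$u_X(x)\le u_X(y)\iff x\trianglelefteq_X[x,z]\cup[z,y].\tag{4.1}$$

So when there is a pivot, the sign is determined by the tree and is preserved by isometric embeddings.

If $x_0$ is outside the affine hull $\operatorname{aff}X$, then moving $x_0$ toward its projection on $\operatorname{aff}X$ produces a pivot for all $x,y$ near $x_0$.

**Lemma 4.5.**

*(a) If $(X+Y,x,y)$ has a pivot and $\operatorname{sgn}_X(x,y)=\operatorname{sgn}_Y(x,y)$, then $\operatorname{sgn}_{X+Y}(x,y)$ has the same value.*

*(b) Let $z$ be a pivot for $(X,x,y)$, and let $X'$ be a data set in the same space with $r_{X'}=r_X$ at $x$, $y$ and $z$. Then $\operatorname{sgn}_{X'}(x,y)=\operatorname{sgn}_X(x,y)$.*

*Proof.* (a) By (4.1) and (B1), weak inequalities pass to $X+Y$. This settles the case of a zero sign. If both signs are positive, move $x$ slightly toward the pivot, to a point $x_1$. The pivot and the two signs remain valid for $(x_1,y)$, and Lemma 4.4 gives
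$$u_{X+Y}(x)<u_{X+Y}(x_1)\le u_{X+Y}(y).$$
The case of a negative sign is symmetric.

(b) Changing one point at a time, we may assume that $X'$ is obtained from $X$ by replacing $a$ with $a'\neq a$. The reflection $\sigma$ in the hyperplane bisecting $a$ and $a'$ fixes $x$, $y$ and $z$. By (B2) and part (a), $X$ has the same sign as $X+\sigma X$, and $X'$ has the same sign as $X'+\sigma X'$. But $X+\sigma X=X'+\sigma X'$. ∎

We deduce that local comparisons depend on the distances to the data points, and not on how these points are arranged.

**Lemma 4.6.** *Suppose $x_0\notin\operatorname{aff}X$, $x_0'\notin\operatorname{aff}X'$, and $r_X(x_0)=r_{X'}(x_0')$. For all $x,y$ close enough to $x_0$ and $x',y'$ close enough to $x'_0$, if $r_X(x)=r_{X'}(x')$ and $r_X(y)=r_{X'}(y')$, then $\operatorname{sgn}_X(x,y)=\operatorname{sgn}_{X'}(x',y')$.*

*Proof.* Let $p(w)$ be the projection of $w$ on $\operatorname{aff}X$, and $h(w)=|w-p(w)|$. Then $|w-a_i|^2=|p(w)-a_i|^2+h(w)^2$. Define $h'$ likewise for $X'$, and fix $0<\eta<\min(h(x_0),h'(x'_0))$.

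We claim that any three points $w_1,w_2,w_3$ near $x_0$ can be replaced by points of $\mathbb R^d\times\mathbb R^3$ that have the same distances to $X\times\{0\}$ and form an equilateral triangle of side $\eta$. We look for points $(p(w_i),\xi_i)$ with
$$|\xi_i|=h(w_i),\qquad|\xi_i-\xi_j|^2=\eta^2-|p(w_i)-p(w_j)|^2\quad(i\ne j).$$
These equations prescribe the Gram matrix of the $\xi_i$ as a continuous function of the $w_i$. When all $w_i=x_0$, that matrix is
$$\big(h(x_0)^2-\tfrac12\eta^2\big)\mathbf 1\mathbf 1^\top+\tfrac12\eta^2I,$$
which is positive definite. It remains so nearby, which proves the claim. The same holds for $X'$.

Move $x_0$ and $x_0'$ toward their projections so that $h^2$ and $h'^2$ decrease by the same small amount. This gives points $z,z'$ with $r_X(z)=r_{X'}(z')$. They are pivots once $x,y$ and $x',y'$ are close enough to $x_0$ and $x_0'$.

Replace $(x,y,z)$ and $(x',y',z')$ by equilateral triangles as above. By (B2) and Lemma 4.4, the signs do not change. Embed both configurations in one space so that the triangles coincide, and apply Lemma 4.5(b). ∎

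The next step assembles these local comparisons into one function.

**Proposition 4.7.** *For each $n$, there is a unique function $M$ on $(0,\infty)^n$ with $M(t,\dots,t)=t$ such that, for every data set $X$ of size $n$ and every $x_0\notin\operatorname{aff}X$,*

$$\operatorname{sgn}_X(x,y)=\operatorname{sign}\big(M(r_X(x))-M(r_X(y))\big)\quad\text{for all $x,y$ near $x_0$.}\tag{4.2}$$

*These functions are continuous and symmetric, and satisfy:*

**(M1)** *If $s\le r$, then $M(s)\le M(r)$, strictly so if $\min s<\min r$.*

**(M2)** *If $r$ and $s$ have the same length and $M(r)=M(s)$, then $M(r,w)=M(s,w)$ for every vector $w$.*

*Proof.* Let $X$ consist of $n$ affinely independent points of $\mathbb R^{n-1}\times\{0\}$. On the open upper half-space of $\mathbb R^n$, the map $r_X$ is injective with invertible derivative. It is therefore a homeomorphism onto an open subset of $(0,\infty)^n$. We call the function $-u_X\circ r_X^{-1}$ on this set a *chart*.

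Every $r$ lies in the domain of some chart, since $r$ is the vector of distances from the origin to $r_1e_1,\dots,r_ne_n$. Charts are continuous and satisfy (M1), by Lemma 4.4. By Lemma 4.6, two charts induce the same order near any point where both are defined.

Use the coordinates $\log r=v+\tau\mathbf 1$, with $v\in\mathbf 1^\perp$ and $\tau\in\mathbb R$. Call a continuous function $\tau=\phi(v)$, defined on an open subset of $\mathbf 1^\perp$, a *contour* if the charts are locally constant along its graph. Charts are continuous and strictly increasing in $\tau$, so exactly one germ of contour passes through each point. In particular, two contours on a connected domain that agree at one point are equal.

Contours are locally 1-Lipschitz for the sup norm. Indeed, if $\phi(v')>\phi(v)+\|v-v'\|_\infty$, then one point of the graph exceeds the other in every coordinate, which (M1) forbids.

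It follows that a germ can be continued along any polygonal path. The Lipschitz bound provides a limit at the end of any interval of continuation, and the germ through that limit point extends it. Since $\mathbf 1^\perp$ is convex, the monodromy theorem shows that every germ extends to a contour on all of $\mathbf 1^\perp$.

Let $\phi_t$ be the global contour with $\phi_t(0)=\log t$. The graphs of the $\phi_t$ partition the space and are ordered by $t$. Define $M=t$ on the graph of $\phi_t$. The sets $\{M<t\}$ and $\{M>t\}$ are open, so $M$ is continuous. Its level sets are connected.

Near any point, $M$ induces the same order as a chart. To see this, slide two nearby points along their contours to a common value of $v$. They stay in the domain of the chart by the Lipschitz bound, and both functions are strictly increasing in $\tau$. Lemma 4.6 now gives (4.2) for every $X$.

Any other function satisfying (4.2) is locally constant on the level sets of $M$. These are connected and meet the diagonal, which gives uniqueness. Symmetry follows from uniqueness by relabeling the data points. Property (M1) holds locally, and then globally by moving along $[s,r]$.

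For (M2), since level sets are connected, it suffices to treat $s$ close to $r$. Take a chart at $(r,w)$. It provides a data set $X+Y$ and nearby points $x,y\notin\operatorname{aff}(X+Y)$ with distance vectors $(r,w)$ and $(s,w)$. We have $\operatorname{sgn}_X(x,y)=0$ by (4.2), and $\operatorname{sgn}_Y(x,y)=0$ by Lemma 4.4. Lemma 4.5(a) and (4.2) then give $M(r,w)=M(s,w)$. ∎

*Proof of Theorem 4.2.* By Lemma A.2, the function $M$ of Proposition 4.7 is the restriction of a layered mean, which is continuous on $[0,\infty)^n$ by Lemma A.1. It remains to pass from local comparisons outside $\operatorname{aff}X$ to the whole tree.

Given $X$ in $\mathbb R^d$, identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$ in $\mathbb R^{d+1}$. On the larger space, let $u$ be a profile for $X$ and let $v=-M\circ r_X$. Both $u(z,t)$ and $v(z,t)$ are continuous and strictly decreasing in $t\ge0$, and $v(z,t)\le-t$. By (4.2), they induce the same order near each point with $t>0$.

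Let $S\subseteq\mathbb R^d$ be connected, and suppose that $x$ minimizes one of $u(\cdot,0)$ and $v(\cdot,0)$ over $S$. Fix $\epsilon>0$, and let
$$Z=\{z\in S:\ u(z,t)=u(x,\epsilon)\text{ and }v(z,t)=v(x,\epsilon)\text{ for some }t>0\}.$$
This set contains $x$.

The set $Z$ is open in $S$. If $(z,t)$ is as in its definition and $z'$ is near $z$, there is $t'$ near $t$ with $v(z',t')=v(z,t)$, and then $u(z',t')=u(z,t)$ as well.

The set $Z$ is closed in $S$. Along a convergent sequence in $Z$, the values of $t$ are bounded by $-v(x,\epsilon)$. They cannot accumulate at $0$, because whichever function is minimized at $x$ is strictly larger on $S\times\{0\}$ than at $(x,\epsilon)$.

Hence $Z=S$, so that $u(z,0)>u(x,\epsilon)$ and $v(z,0)>v(x,\epsilon)$ for all $z\in S$. Letting $\epsilon\to0$, we see that $x$ minimizes both functions. By (B2) and Lemma 2.3, $T(X)=\mathcal H(-M\circ r_X)$.

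Finally, any layered mean that represents $T$ satisfies (4.2), and so equals $M$. ∎

### 4.4 Scale Invariance

A rule is *scale invariant* if $T(cX)=c\,T(X)$ for all $c>0$. Let $K_\beta(t)=t^{-\beta}/\beta$ for $\beta\ne0$, and $K_0(t)=-\log t$. Define
$$T_\beta(X)=\mathcal H\Big(\sum_iK_\beta(|\cdot-a_i|)\Big),\qquad\beta\in\mathbb R,$$
and let $T_\infty$ denote single linkage.

**Proposition 4.8.** *The scale invariant rules satisfying (B1), (B2) and (B3) are exactly the $T_\beta$, $\beta\in\mathbb R\cup\{\infty\}$.*

*Proof.* Each $T_\beta$ is scale invariant and comes from a layered mean. Conversely, under scale invariance, $r\mapsto M(cr)/c$ also satisfies (4.2), so $M$ is homogeneous. A number $t>0$ lies in no band if and only if $M(t,2t)=t$. Thus either there is no band, or one band contains $(0,\infty)$. In the second case $M$ is a homogeneous quasi-arithmetic mean on $(0,\infty)$. The only such means are the power means and the geometric mean [13, Th 84]. ∎

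## 5 Consistency

We now connect the two settings. Let $\mathbf X_n=\{X_1,\dots,X_n\}$ be an iid sample from $f$.

**Definition 5.1 (Hartigan consistency [15]).** A rule is *Hartigan consistent in dimension $d$* if the following holds for every $f\in\mathcal F$, every $\lambda>0$, and any two distinct components $A,A'$ of $\{f\ge\lambda\}$. With probability tending to one, $A\cap\mathbf X_n$ and $A'\cap\mathbf X_n$ are contained in disjoint clusters of $T(\mathbf X_n)$.

**Theorem 5.2.** *Let $d\ge2$. Exactly one rule satisfies (B1), (B2) and (B3), is scale invariant, and is Hartigan consistent in dimension $d$. It is*
$$T_d(X)=\mathcal H\Big(\sum_{a\in X}|\cdot-a|^{-d}\Big).$$

By Proposition 4.8, only the rules $T_\beta$ need to be considered. Appendix B excludes $\beta\ne d$. Here we prove that $T_d$ is consistent, in a stronger sense and for every $d\ge1$.

Let $\omega$ be the volume of the unit ball, and define
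$$\hat f_n(x)=\frac1{\omega n\log n}\sum_{i=1}^n|x-X_i|^{-d}.$$
As in [10], the *merge height* $m_u(x,y)$ is the supremum of the $\lambda$ such that $x$ and $y$ lie in one component of $\{u>\lambda\}$.

**Theorem 5.3.** *Let $d\ge 1$ and $f\in\mathcal F$. Almost surely, $m_{\hat f_n}\to m_f$ uniformly on compact subsets of $\{(x,y):x\ne y\}$. Moreover, if $A,A'$ are distinct components of $\{f\ge\lambda\}$ with $\lambda>0$, then almost surely they lie in disjoint clusters of $T_d(\mathbf X_n)$ for all large $n$.*

We split $\hat f_n$ into a part that converges uniformly and a part made of spikes, and show that the spikes cannot join up into a bridge. Let $\rho_n=(\log^2n/n)^{1/d}$, and
$$g_n(x)=\frac{\sum_i\max(|x-X_i|,\rho_n)^{-d}}{\omega n\log n},\qquad w_n(x)=\frac{\sum_i|x-X_i|^{-d}\,\mathbb I\{|x-X_i|<\rho_n\}}{\omega n\log n}.$$
Then $g_n\le\hat f_n\le g_n+w_n$. Below, $c$ and $C$ denote positive constants that do not depend on $n$.

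**Lemma 5.4.** *Almost surely, $\|g_n-f\|_\infty\to0$.*

*Proof.* Let $P$ be the distribution with density $f$, and $P_n$ the empirical distribution. We have
$$g_n(x)=\frac d{\log n}\int_{\rho_n}^\infty\frac{P_n(B(x,t))}{\omega t^d}\,\frac{\mathrm dt}t .$$
By the relative Vapnik–Chervonenkis inequalities [5, Sec 5.1] and the Borel–Cantelli lemma, almost surely, for large $n$ and all balls $B$,
$$|P_n(B)-P(B)|\le C\Big(\sqrt{P(B)\log n/n}+\log n/n\Big).$$
Since $f$ is bounded, replacing $P_n$ by $P$ changes the ratio in the integral by $O(1/\sqrt{\log n})$, uniformly in $x$ and $t\ge\rho_n$.

Given $\epsilon>0$, uniform continuity of $f$ provides $\delta>0$ such that $|P(B(x,t))/(\omega t^d)-f(x)|\le\epsilon$ for all $x$ and all $t\le\delta$. The measure $(d/\log n)\,\mathrm dt/t$ gives $[\rho_n,\delta]$ a mass tending to one. The range $t>\delta$ contributes at most $1/(\omega\delta^d\log n)$. Hence $\limsup\|g_n-f\|_\infty\le\epsilon$. ∎

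**Lemma 5.5.** *Fix $\epsilon,\delta>0$ and a bounded set $D$. Almost surely, for large $n$, every path in $D$ of diameter at least $\delta$ contains a point where $w_n\le\epsilon$.*

*Proof.* Dilate space by $n^{1/d}$, and let $Y_i=n^{1/d}X_i$ and $R=(\log n)^{2/d}$. A path violating the conclusion becomes a path $\gamma$, of diameter at least $\delta n^{1/d}$, on which
$$W(y):=\sum_i|y-Y_i|^{-d}\,\mathbb I\{|y-Y_i|<R\}>\epsilon\omega\log n.$$
For $k\in\mathbb Z^d$, define
$$\psi_k(y)=(1+|y-k|)^{-d}\,\mathbb I\{|y-k|\le2R\},\qquad G_k=\sum_i\psi_k(Y_i).$$

Suppose $\gamma$ meets the cube $k+[0,1)^d$ at a point $y_0$. Let $N$ be the number of $Y_i$ within distance 2 of $y_0$, so that $N\le CG_k$ for large $n$. Some $t\in[0,1]$ differs by at least $1/(2N+2)$ from each of these $N$ distances, and $\gamma$ has a point $y$ with $|y-y_0|=t$. These $N$ points contribute at most $N(2N+2)^d$ to $W(y)$. The other points are at distance at least 1 from $y$, and contribute at most $CG_k$. Hence $W(y)\le C(1+G_k)^{d+1}$, and so
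$$G_k\ge\tau_n:=c(\log n)^{1/(d+1)}\quad\text{for every cube met by $\gamma$.}$$

Let $m=\lceil\log n\rceil$. For large $n$, the cubes met by $\gamma$ include a chain $\Gamma$ of $m$ distinct cubes in which consecutive cubes touch. There are at most $Cn\,3^{dm}$ such chains starting in the dilation of $D$.

Fix one chain, and let $\psi=\sum_{k\in\Gamma}\psi_k$. With $\ell=C\log R$, we have $\psi\le\ell$ and $\int\psi\le m\ell$. The density of $Y_i$ is at most $\|f\|_\infty/n$, and $e^s\le1+2s$ on $[0,1]$. Therefore
$$\mathbb E\exp\Big(\frac1\ell\sum_{k\in\Gamma}G_k\Big)\le\Big(1+\frac{2\|f\|_\infty m}{n}\Big)^n\le e^{2\|f\|_\infty m}.$$
By Markov's inequality and the union bound, a path $\gamma$ as above exists with probability at most
$$Cn\exp\big(m\,(d\log3+2\|f\|_\infty-\tau_n/\ell)\big).$$
Since $\ell=O(\log\log n)$, we have $\tau_n/\ell\to\infty$, and these probabilities are summable. ∎

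*Proof of Theorem 5.3.* Fix $\epsilon>0$ and a compact set of pairs $(x,y)$ with $x\ne y$. Choose $\delta>0$ so that $|x-y|\ge2\delta$ for these pairs, and so that $f$ varies by at most $\epsilon$ over distances at most $\delta$. Let $D$ be a closed ball containing all these points, with $f<\epsilon$ on $\partial D$. Take $n$ large enough that $\|g_n-f\|_\infty\le\epsilon$ and that the conclusion of Lemma 5.5 holds in the closed $\delta$-neighborhood of $D$.

Since $\hat f_n\ge f-\epsilon$, we have $m_{\hat f_n}\ge m_f-\epsilon$.

For the other direction, suppose $m_{\hat f_n}(x,y)>\mu>4\epsilon$. Then $\hat f_n>\mu$ on some path from $x$ to $y$. Any point $z\in D$ of this path lies on a subpath of diameter at least $\delta$ contained in $\overline{B(z,\delta)}$. That subpath has a point $z'$ with $w_n(z')\le\epsilon$, so
$$f(z)\ge f(z')-\epsilon\ge\hat f_n(z')-3\epsilon>\mu-3\epsilon.$$
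In particular the path never reaches $\partial D$, so the bound holds along all of it, and $m_f(x,y)\ge\mu-3\epsilon$. As $m_f\ge0$, we conclude that $m_{\hat f_n}\le m_f+4\epsilon$ on the given pairs. This proves the first statement.

For the second, pick $x\in A$ and $y\in A'$. We have $m_f(x,y)<\lambda$. Otherwise, for every $0<\mu<\lambda$, the component of $x$ in $\{f\ge\mu\}$ would contain $y$. The intersection of these nested compact connected sets would then be a connected subset of $\{f\ge\lambda\}$ containing both points.

Take $m_f(x,y)<\mu<\lambda$. For large $n$, $\hat f_n>\mu$ on $A\cup A'$ and $m_{\hat f_n}(x,y)<\mu$. Thus $A$ and $A'$ lie in different components of $\{\hat f_n>\mu\}$. ∎

## 6 Discussion

### 6.1 Extensions

Theorem 3.1 holds in each fixed dimension. Theorem 4.2, in contrast, uses the possibility of appending constant features. We do not know whether the classification holds for rules defined in one fixed dimension. Nor have we studied which rules appear if the trees are not required to be continuous.

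### 6.2 Practical Implications

#### 6.2.1 Algorithms

In Theorem 4.2 the kernel cannot depend on the data set, or even on its size. The usual route to consistency, which is to shrink the bandwidth as the sample grows, therefore violates the pooling axiom. The kernel $t^{-d}$ does without this because it weights all logarithmic scales equally, and a larger sample populates more of the fine scales.

The price is speed: in Lemma 5.4, scales of order one retain a weight of order $1/\log n$. We make no claim that $T_d$ competes with tuned estimators [22].

#### 6.2.2 Clustering in High Dimensions

By Theorem 5.2, no scale invariant rule satisfying the axioms is Hartigan consistent in two different dimensions $d,d'\ge2$. The dimension of the population has to be supplied.

The curse of dimensionality, noted in [3] as a drawback of Hartigan's definition, can be avoided within our axioms by changing the target. Take $0<\alpha<1$ and a distribution $P$ whose support has diameter $L$. Integrating over radii gives
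$$\sup_x\Big|\int|x-y|^\alpha\,(P_n-P)(\mathrm dy)\Big|\le L^\alpha\sup_{B}|P_n(B)-P(B)|,$$
where $B$ ranges over balls. The right-hand side has expectation $O(L^\alpha\sqrt{d/n})$. So $T_{-\alpha}$ estimates the merge heights of its own population tree at that rate, with no bandwidth.

## Appendix A. Layered Means

**Lemma A.1.** *A layered mean $M$ is continuous on $[0,\infty)^n$, and the rule $X\mapsto\mathcal H(-M\circ r_X)$ satisfies (B1), (B2) and (B3).*

*Proof.* Call *layers* the bands and the single points outside them. By construction, $M(r)\ge\min r$, and these two numbers lie in the same layer. Property (M1) follows, by comparing layers first and kernel sums within a band.

For continuity, let $r^k\to r$ and $a=\min r$. If $a$ lies in a band, then $M(r^k)\to M(r)$ by continuity of the kernel. Otherwise it suffices to show that $\limsup M(r^k)\le a$. This is clear if $a$ is a limit from the right of points outside the bands. If not, $a$ is the left endpoint of a band $J$. The terms with $\min r^k\le a$ have $M(r^k)\le a$. Along the other terms, $K_J(M(r^k))\to\infty$, so that $M(r^k)\to a$.

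Next, $M(r,w)$ is unchanged when every entry of $r$ is replaced by $M(r)$. Indeed, the layer of the overall minimum is unchanged. If that layer is a band $J$, then $\sum_iK_J(r_i)$ is also unchanged: by definition when $\min r\in J$, and because it vanishes when $\min r$ lies above $J$.

Hence, for given lengths, $M(r,w)$ is a nondecreasing function of $M(r)$ and $M(w)$. With Lemma 2.3, this gives (B1). Axiom (B2) is immediate, and (B3) follows from (M1). ∎

The next lemma is essentially a special case of the description of nonstrict means in [11]. We include a direct proof.

We use Aczél's theorem ([1]; see also [2, Ch 17]). Let $\circ$ be an operation on an interval that is continuous, commutative and strictly increasing in each variable. Suppose that $s\circ s=s$ and $(s\circ t)\circ(s'\circ t')=(s\circ s')\circ(t\circ t')$. Then $K(s\circ t)=\frac12(K(s)+K(t))$ for some continuous, strictly decreasing function $K$.

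**Lemma A.2.** *Suppose $M$ is defined, continuous and symmetric on $(0,\infty)^n$ for every $n$, and satisfies $M(t,\dots,t)=t$, (M1) and (M2). Then $M$ is the restriction of a layered mean.*

*Proof.* Write $s\circ t=M(s,t)$. By (M2), any two entries $s,t$ of a vector can both be replaced by $s\circ t$. In particular,
$$(s\circ t)\circ(s'\circ t')=M(s,t,s',t').$$
Let
$$E=\{c>0:\ c\circ t=c\text{ for all }t\ge c\},$$
which is closed in $(0,\infty)$.

*Truncation.* Let $c\in E$ and $s<c\le t$. Then
$$(s\circ t)\circ c=M(s,t,c,c)=M(s,c,c,c)=(s\circ c)\circ c.$$
By (M1), $s\circ c<c$ and $s\circ c\le s\circ t$. If the latter inequality were strict, (M1) would contradict the display. So $s\circ t=s\circ c$, and this also holds for $s=c$. By (M2), when $\min r\le c$, all entries of $r$ above $c$ can be lowered to $c$ without changing $M(r)$. In particular, $M(r)=\min r$ when $\min r\in E$.

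*Strictness.* Let $(a,b)$ be a component of $(0,\infty)\setminus E$. Suppose that $s\circ t=s\circ t'$ with $s,t,t'\in(a,b)$ and $t<t'$. The set
$$I=\{q>0:\ q\circ t=q\circ t'\}$$
is closed in $(0,\infty)$ and contains $s$. By (M1), it is contained in $(0,t]$. For $q\in I$ and any $w>0$, two applications of (M2) give $M(q,w,t,t)=M(q,w,t',t')$, which says that $q\circ w\in I$. Hence $c=\max I$ satisfies $c\circ w\le c$ for all $w$, so that $c\in E$. But $s\le c\le t$, a contradiction. Thus $\circ$ is strictly increasing on $(a,b)$.

*The kernel.* Aczél's theorem now provides a function $K$ on $(a,b)$. Given $r\in(a,b)^n$, repeatedly replace its largest and smallest entries by their $\circ$-mean. This preserves $M(r)$ and $\sum_iK(r_i)$, and the iterates converge to a constant vector. By continuity,

$$K(M(r))=\frac1n\sum_iK(r_i).\tag{A.1}$$

*Endpoints.* Suppose $b<\infty$. As $t\uparrow b$, we have $s\circ t\to s\circ b<b$, so $K(t)=2K(s\circ t)-K(s)$ has a finite limit. Subtract a constant to make this limit zero, and set $K=0$ on $[b,\infty)$. By continuity and truncation, (A.1) then holds whenever $\min r\in(a,b)$.

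Suppose $a>0$. As $s\downarrow a$, we have $s\circ t\to a\circ t=a$. If $K(a+)$ were finite, this would give $K(a+)=K(t)$, which is false. So $K(a+)=\infty$.

Finally, if $a=0$, we include $0$ in the band exactly when $K(0+)$ is finite. ∎

## Appendix B. Other Exponents

**Proposition B.1.** *If $d\ge2$ and $\beta\in(\mathbb R\cup\{\infty\})\setminus\{d\}$, then $T_\beta$ is not Hartigan consistent in dimension $d$.*

The case $\beta=\infty$ is due to Hartigan [15], and we adapt his percolation argument for $\beta>d$.

*Proof.* For $0<\eta<1/20$, let
$$A'=\{|x|\le\tfrac12-\eta\},\qquad A=\{\tfrac12+\eta\le|x|\le1-\eta\}.$$
Let $f$ be a continuous density, supported in the closed unit ball, that attains its maximum $\lambda$ exactly on $A\cup A'$ and is at least $\lambda/2$ between these two sets. We show that, with probability bounded away from zero, every cluster containing $A\cap\mathbf X_n$ contains a point of $A'\cap\mathbf X_n$.

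We use the following observation. Let $\Sigma$ be a sphere centered at $X_1$. A cluster of $\mathcal H(u)$ that contains $X_1$ and a point outside $\Sigma$ must meet $\Sigma$. It therefore contains every connected subset of $\{u\ge\max_\Sigma u\}$ that it intersects.

*Case $\beta<d$.* Write $K=K_\beta$, and let
$$u(x)=\frac1n\sum_iK(|x-X_i|),\qquad V(x)=\int K(|x-y|)f(y)\,\mathrm dy.$$
The kernel is locally integrable on $\mathbb R^d$. So as $\eta\to0$, $V$ converges uniformly on the unit ball to the corresponding function for the uniform distribution. That function is strictly decreasing in $|x|$, because the volume of the intersection of two balls decreases as their centers move apart. We may thus fix $\eta$ and $\epsilon>0$ such that
$$\min_{|x|\le0.7}V>\max_{0.8\le|x|\le0.9}V+2\epsilon.$$

Truncating $K$ from above and applying the uniform law of large numbers, we get $u\ge V-\epsilon$ on $B(0,0.7)$ with probability tending to one.

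Let $\Sigma$ have radius $\rho=n^{-1/d}$. Consider the event that $0.8\le|X_1|\le0.9$ and no other observation is within $2\rho$ of $X_1$. Its probability is bounded away from zero.

For fixed $\delta>0$, let $\tilde K(t)=K(t/2)$ for $t\le\delta$, and $\tilde K(t)=K(t)$ otherwise. On the event above,
$$\max_\Sigma u\le\frac{K(\rho)}n+\frac1n\sum_{i\ge2}\tilde K(|X_i-X_1|)+o(1).$$
The first term tends to zero since $\beta<d$. By the law of large numbers given $X_1$, the second term has a limit, which is at most $V(X_1)+\epsilon/2$ if $\delta$ is small.

So, with probability bounded away from zero, $u>\max_\Sigma u$ on $B(0,0.7)$. With probability tending to one, this ball contains observations from both $A$ and $A'$. The observation above concludes this case.

*Case $\beta>d$.* Dilate space by $n^{1/d}$, and let $Y_i=n^{1/d}X_i$. Take $u(y)=\sum_i|y-Y_i|^{-\beta}$ if $\beta<\infty$, and $u(y)=\max_i|y-Y_i|^{-1}$ if $\beta=\infty$.

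Consider a planar $N\times N$ array of cubes of side $s$, with $N$ of order $n^{1/d}$. Place it in the dilation of $\{f\ge\lambda/2\}$, with its first column in the dilation of $A'$ and its last column in that of $A$. Any $k$ given cubes are all empty with probability at most $\exp(-k\lambda s^d/2)$.

If no chain of occupied cubes joins the first and last columns, then a chain of empty cubes, with diagonal steps allowed, joins the first and last rows. This has probability at most $N(8e^{-\lambda s^d/2})^N$, which tends to zero for a large fixed $s$. So, with probability tending to one, an observation from $A$ is joined to one from $A'$ by a polygonal line through observations, with edges of length at most $2s\sqrt d$. On this line, $u\ge t$ for a constant $t>0$.

Let $\Sigma$ be the sphere of constant radius $\rho\ge1$ around $Y_1$. Consider the event that $X_1\in A$ and no other $Y_i$ is within $2\rho$ of $Y_1$. Its probability is bounded away from zero.

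On this event, if $\beta=\infty$, then $\max_\Sigma u\le1/\rho$. If $\beta<\infty$, then
$$\max_\Sigma u\le\rho^{-\beta}+\sum_{i\ge2}\big(|Y_i-Y_1|/2\big)^{-\beta}.$$
Given the event and $X_1$, each other $Y_i$ has density at most $2\lambda/n$ for large $n$. The right-hand side therefore has conditional expectation at most $C\rho^{d-\beta}$, with $C$ independent of $\rho$.

In either case, for $\rho$ large enough, $\max_\Sigma u\le t$ with conditional probability at least $1/2$. Applying the observation to the polygonal line completes the proof. ∎
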